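\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{cor}[definition]{Corollary}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Stab}{Stab}

\title{Supermajority Thresholds for Modal Judgments\\ on Translation Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When propositions are logically related, a group cannot always follow its majorities, even large ones.
We ask which Kripke frames allow it to do so.
We study the modal agendas of Nagai and Ono, whose issues state that a variable $p$ holds throughout a translate of a fixed set $A$, and we let $A$ be any nonempty subset of a finite abelian group.
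The threshold of $A$ is the least quota $q\ge1/2$ such that the judgments supported by more than a fraction $q$ of the individuals are always consistent.
We prove two inverse theorems.
First, we determine all sets with threshold at most $2/3$.
After passing to the subgroup generated by $A-A$ and factoring out periods, they are the arithmetic progressions and the complements of $3$-proper progressions of rank at most two.
These are also exactly the sets for which sequential majority voting respects unanimity, for every order of the issues and every odd number of individuals.
Second, a set with threshold at most $1-\varepsilon$ is dense in a union of boundedly many translates of a coset progression of rank one, with bounds quasi-polynomial in $1/\varepsilon$.
Conversely, such a union has threshold bounded away from one.
\end{abstract}

\section{Introduction}

How large must a majority be before a group can always follow it?
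In judgment aggregation, the answer depends on the logical relations among the issues.
If the largest minimally inconsistent set of judgments has $h$ elements, then the critical quota is $1-1/h$ \cite{DL,NP}.
Below this quota, every consistent aggregation rule overrules a qualified majority at some profile, whether or not it treats the issues independently.
This formula does not tell us which agendas have a small value of $h$.

Nagai and Ono \cite{NO} recently introduced agendas whose logical relations come from a Kripke frame.
The issues are iterated modal formulas in one variable $p$, evaluated on a cyclic frame determined by a set $A\subseteq\Z/r\Z$.
Each issue is equivalent to the statement that $p$ holds on some given translate of $A$.
Under a coprimality condition, and for $A$ inside a short arc, they show that Unanimity and a neutrality axiom force dictatorship.
They then give efficient implementations of two majority-based procedures.

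Their impossibility theorem has the same conclusion for every admissible $A$.
We ask how much of majority rule survives for a particular $A$, and above all the inverse question: \emph{what must the frame look like if large majorities can always be followed?}
We write $q(A)$ for the critical quota and allow $A$ to be any nonempty subset of a finite abelian group.

A natural guess is that $q(A)$ is small when $A$ has much additive structure, as in Freiman's theorem.
Spatial voting suggests the same, since a quota of $d/(d+1)$ suffices in dimension $d$ \cite{Greenberg}.
Modal agendas behave differently.
Large two-dimensional grids already require almost unanimous support, and our results show that only one unbounded dimension is compatible with a fixed quota.

\medskip
\noindent\textbf{Our contributions.}
\begin{enumerate}
\item \textbf{All frames with threshold at most two thirds.}
Up to a reduction that leaves $q(A)$ unchanged, $q(A)\le2/3$ holds exactly for arithmetic progressions and for complements of $3$-proper progressions of rank at most two.
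There is no assumption on the size of $A$.
(Theorem~\ref{th:exact})

\item \textbf{An inverse theorem for every quota.}
If $q(A)\le K/(K+1)$, then $A$ is covered by at most $E$ translates of one rank-one coset progression, of total size at most $E|A|$, where $E$ is quasi-polynomial in $K$.
Every union of $\tau$ such translates has threshold at most $2\tau/(2\tau+1)$.
(Theorem~\ref{th:inverse})

\item \textbf{Consequences for the procedures of Nagai and Ono.}
Combining Theorem~\ref{th:exact} with a criterion of Nehring, Pivato and Puppe \cite{NPP}, we determine the frames on which sequential majority voting satisfies Unanimity for all orders and all odd numbers of individuals.
We also note that the forward-chaining procedure of \cite{NO} attains the threshold once its quota is raised.
(Section~\ref{sec:proc})
\end{enumerate}
The link between quotas and minimally inconsistent sets is known.
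What is new, to our knowledge, is the structure of the sets $A$ for which these inconsistent sets are small.
Appendix~\ref{app:related} discusses earlier work.

\section{Preliminaries}
Subsection~\ref{ss:modal} describes the agendas, Subsection~\ref{ss:ja} defines the threshold, and Subsection~\ref{ss:prog} fixes the additive terminology.

\subsection{Modal logic}\label{ss:modal}
\paragraph{Translation frames.}
Throughout, $G$ is a finite abelian group and $A\subseteq G$ is nonempty.
The \emph{translation frame} of $A$ has $G$ as its set of worlds, and the worlds accessible from $w$ are those of $A+w$.
A valuation is the set $V$ of worlds at which $p$ holds.
Let $P_w$ be the proposition that $\Box p$ holds at $w$, that is, $A+w\subseteq V$.
Our agenda is
\[
\Gamma_A=\{P_w,\lnot P_w\}_{w\in G}.
\]

\paragraph{The agendas of Nagai and Ono.}
Let $G=\Z/r\Z$ and let $k$ be coprime to $r$.
In Frame~1 of \cite{NO}, an additional world accesses $A$, and each $w\in G$ accesses only $w+k$.
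At the additional world, $\Box^jp$ is equivalent to $P_{(j-1)k}$.
Frame~2 is the translation frame.
If $A=k-A$, then $(\Box\Diamond)^j\Box p$ at the world $0$ is equivalent to $P_{jk}$ \cite[Section~4]{NO}.
Since $k$ generates $G$, both agendas are $\Gamma_A$ up to equivalence of formulas.
The impossibility theorem of \cite{NO} assumes
\begin{equation}\label{eq:NO}
\gcd(k,r)=1,\qquad 1\le k<r/3,\qquad \{0,k\}\subseteq A\subseteq[0,k].
\end{equation}
Our theorems do not assume \eqref{eq:NO}.

\subsection{Judgment aggregation}\label{ss:ja}
A subset of $\Gamma_A$ is \emph{consistent} if some valuation makes all its members true.
It is \emph{rational} if, in addition, it contains $P_w$ or $\lnot P_w$ for each $w$.
Every consistent set extends to a rational one.
A \emph{profile} assigns a rational set to each of $n\ge2$ individuals, and an \emph{aggregation rule} maps each profile to a rational set.
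We use two axioms.
\begin{description}
\item[Unanimity.] A judgment accepted by all individuals is accepted by the group.
\item[Respect for $q$-majorities.] A judgment accepted by more than $qn$ individuals is accepted by the group.
\end{description}
The \emph{threshold} $q(A)$ is the least $q\ge1/2$ such that, for every $n$, some aggregation rule on $\Gamma_A$ respects $q$-majorities.
No independence or neutrality is required of this rule.

\subsection{Progressions}\label{ss:prog}
We write $[a,b]$ for an interval of integers, $2X-2X$ for $X+X-X-X$, and $\Stab(X)$ for the subgroup $\{g\mid X+g=X\}$.
A \emph{rank-one coset progression} is a set $H+\{x,x+s,\dots,x+(l-1)s\}$, where $H$ is a subgroup and $l\ge1$.
It is an \emph{arithmetic progression} if $H=\{0\}$.

A \emph{box} is a progression of rank at most two, that is, a set
\[
\{x+is+jt\mid 0\le i<l,\ 0\le j<m\}\qquad(l,m\ge1).
\]
It is \emph{$h$-proper} if it has such a presentation in which the only solution of $is+jt=0$ with $|i|\le h(l-1)$ and $|j|\le h(m-1)$ is $i=j=0$.

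The set $A$ is \emph{reduced} if $\Stab(A)=\{0\}$ and $A-A$ generates $G$.
For arbitrary $A$, choose $a_0\in A$ and let $A^\circ$ be the image of $A-a_0$ in
\[
G^\circ=\langle A-A\rangle/\Stab(A).
\]
Then $A^\circ$ is reduced in $G^\circ$, and it depends on $a_0$ only by a translation.

\section{A framework for thresholds}
This section expresses the threshold through covers and derives the lemma on which both main proofs rest.

\subsection{From quotas to minimal covers}
\begin{definition}
A \emph{cover} is a family of translates of $A$ whose union contains $A$.
It is \emph{minimal} if no proper subfamily is a cover.
We write $\kappa(A)$ for the largest size of a minimal cover.
\end{definition}
Thus $\kappa(A)\le K$ means that every cover has a subcover of size at most $K$.
Only translates by elements of $A-A$ meet $A$, and each translate is a union of cosets of $\Stab(A)$.
Hence $\kappa(A)=\kappa(A^\circ)$.

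The next proposition specializes the quota criterion of \cite{DL,NP}.

\begin{prop}\label{prop:quota}
The largest minimally inconsistent subset of $\Gamma_A$ has $\kappa(A)+1$ elements, and $q(A)=\kappa(A)/(\kappa(A)+1)$.
\end{prop}
\begin{proof}
Write $\kappa=\kappa(A)$.
As observed in \cite{NO}, the least valuation satisfying $\{P_s\}_{s\in S}$ is $\bigcup_{s\in S}(A+s)$.
The minimally inconsistent sets are therefore the sets $\{\lnot P_w\}\cup\{P_s\}_{s\in S}$ in which the translates $A+s$ are distinct and cover $A+w$ minimally.
This proves the first claim.

Let $q\ge\kappa/(\kappa+1)$.
A judgment with more than $qn$ supporters has fewer than $n/(\kappa+1)$ opponents.
Any $\kappa+1$ such judgments have a common supporter, so all such judgments together are consistent.
Conversely, fix a minimally inconsistent set of size $\kappa+1$.
Let each of $\kappa+1$ individuals reject a different member and accept the others.
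Every member has $\kappa$ supporters, so no smaller quota can be respected.
\end{proof}

\subsection{Centers}
The following lemma is proved in the way that centerpoints are obtained from Helly's theorem \cite{Rado}.

\begin{lemma}\label{lem:center}
Suppose $\kappa(A)\le K$, and let $y_1,\dots,y_h\in A$, with repetitions allowed.
There is $c\in A$ such that, for every $a\in A$, at least $h/K$ indices $i$ satisfy $a+y_i-c\in A$.
\end{lemma}
\begin{proof}
Call a translate of $A$ light if it contains $y_i$ for fewer than $h/K$ indices.
No family of at most $K$ light translates covers $A$, so the family of all light translates does not cover $A$.
Choose $c\in A$ in no light translate.
For $a\in A$, the translate $A+c-a$ contains $c$ and hence is not light.
\end{proof}

\begin{example}\label{ex:grid}
Let $b\ge2$, $A=\{i+2bj\mid 0\le i,j<b\}$ and $k=(b-1)(2b+1)$, and let $r>3k$ be coprime to $k$.
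Then \eqref{eq:NO} holds, $A=k-A$, and $|A+A|<4|A|$.
An equation $a_1+a_2=a_3+a_4$ holds in $A$ exactly when it holds for the pairs $(i,j)$.
Apply Lemma~\ref{lem:center} to the $b$ diagonal points $(y,y)$, obtaining $c=(c_1,c_2)$.
By symmetry, assume $c_1\le c_2$.
For $a=(b-1,0)$, the point $a+(y,y)-c$ belongs to $A$ only if $c_2\le y\le c_1$, which holds for at most one $y$.
Hence $\kappa(A)\ge b$ and $q(A)\ge b/(b+1)$.
\end{example}

\section{Frames with threshold at most two thirds}\label{sec:exact}
By Proposition~\ref{prop:quota}, the threshold is one of $1/2,2/3,3/4,\dots$.
Our first main result identifies the sets that attain the two smallest values.

\begin{theorem}\label{th:exact}
Let $A$ be a nonempty subset of a finite abelian group.
\begin{enumerate}
\item $q(A)=1/2$ if and only if $A$ is a coset of a subgroup.
\item $q(A)\le2/3$ if and only if $A^\circ$ is an arithmetic progression or $G^\circ\setminus A^\circ$ is a $3$-proper box.
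\end{enumerate}
For every other set, $q(A)\ge3/4$.
\end{theorem}

\begin{example}\label{ex:arc}
Under \eqref{eq:NO}, we have $q(A)\le2/3$ exactly when $A=\{0,d,2d,\dots,k\}$ for a divisor $d$ of $k$.
Here necessity has a short proof.
The translates $A+k$ and $A+a-k$, for $a\in A\setminus\{k\}$, form a cover \cite[Appendix~E]{NO}.
Only $A+k$ contains $k$, and it contains no other point of $A$.
A subcover of size two therefore gives $A\setminus\{k\}\subseteq A-d$ for some $d\in[1,k]$.
Every element of $A$ then reaches $k$ by steps of size $d$ inside $A$.
\end{example}

\begin{example}
For $r\ge16$, the set $\{0,1,4,5\}$ is a $3$-proper box in $\Z/r\Z$.
Its complement has threshold $2/3$ and is not an arithmetic progression.
\end{example}

A general subset of $G$ has no endpoint, so the argument of Example~\ref{ex:arc} is unavailable.
We instead shift $A$ by as little as possible and count the translates that meet the overlap.
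Kneser's theorem turns this count into structure.
The four auxiliary results below are proved in Appendix~\ref{app:exact}.
We write $B=G\setminus A$.

\begin{definition}
Let $A$ be reduced.
An element $s\ne0$ is \emph{tight} if any two distinct translates of $A$ contained in $A\cup(A+s)$ have union $A\cup(A+s)$.
\end{definition}
For instance, a nonzero $s$ minimizing $|A\setminus(A+s)|$ is tight.

\begin{lemma}\label{lem:side}
Suppose $A$ is reduced, $\kappa(A)\le2$, and $s$ is tight.
Every translate of $A$ that meets $A\cap(A+s)$ contains $A\setminus(A+s)$ or contains $(A+s)\setminus A$.
\end{lemma}

\begin{lemma}\label{lem:subgroup}
Suppose $A$ is reduced and $\kappa(A)\le2$.
If a subgroup $J$ contains a nonzero element of $A-A$, then $A+J=G$.
\end{lemma}

The next two results account for the second family in Theorem~\ref{th:exact}.

\begin{prop}\label{prop:dense}
Suppose $A$ is reduced and $\kappa(A)\le2$.
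Let $s\ne0$ minimize $|A\setminus(A+s)|$.
If this minimum is at least two and every translate of $A$ meets $A\cap(A+s)$, then $B$ is a $2$-proper box and $|G|\ge3|B|$.
\end{prop}

\begin{lemma}\label{lem:box}
Suppose $B$ is a $2$-proper box.
\begin{enumerate}
\item If $B$ is $3$-proper, then $\kappa(A)\le2$.
\item If $\kappa(A)\le2$ and no three pairwise intersecting translates of $B$ have union $G$, then $B$ is $3$-proper.
\end{enumerate}
\end{lemma}

An \emph{$s$-run} of a set $Y$ is a progression $\{y,y+s,\dots,y+(l-1)s\}\subseteq Y$ with $y-s\notin Y$ and $y+ls\notin Y$.
The set $Y$ is the disjoint union of its $s$-runs and of some complete cosets of $\langle s\rangle$.
The first points of the runs form $Y\setminus(Y+s)$, and the points immediately after the runs form $(Y+s)\setminus Y$.

\begin{proof}[Proof of Theorem~\ref{th:exact}]
A coset has $\kappa=1$.
If $\kappa(A)=1$, Lemma~\ref{lem:center} applied to all points of $A$ gives $A+A-c\subseteq A$, so $A-c$ is a subgroup.
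This proves the first statement.
For the second, we may assume that $A$ is reduced and $|A|\ge2$.

If $A$ is an arithmetic progression, its difference generates $G$, so $A$ is an arc of a cycle.
Each translate meets $A$ in the union of an initial and a final segment of $A$, either of which may be empty.
In any cover, a member with the longest initial segment and a member with the longest final segment suffice.
Hence $\kappa(A)\le2$.
The other family is handled by Lemma~\ref{lem:box}(1).

Conversely, suppose $\kappa(A)\le2$.
Choose $s\ne0$ minimizing $\lambda=|A\setminus(A+s)|$.
Then $1\le\lambda<|A|$.

\emph{Case 1: $\lambda=1$.}
The set $A$ has exactly one $s$-run.
If it contains no complete coset of $\langle s\rangle$, it is an arithmetic progression.
Suppose it contains such a coset $Y$.
Lemma~\ref{lem:subgroup} gives $A+\langle s\rangle=G$, so $B$ is the remainder of the coset containing the run.
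Thus $B$ is a progression with difference $s$ and length $l<|\langle s\rangle|$.

If $2(l-1)\ge|\langle s\rangle|$, the translates of $B$ inside $Y$ intersect pairwise but have no common point.
Their complements then form a cover without a subcover of size at most two, a contradiction.
So $B$ is $2$-proper.
Pairwise intersecting translates of $B$ lie in one coset of the proper subgroup $\langle s\rangle$.
By Lemma~\ref{lem:box}(2), $B$ is $3$-proper.

\emph{Case 2: $\lambda\ge2$.}
Put $C=A\cap(A+s)$.
Exactly $|C-A|$ translates of $A$ meet $C$.
Two distinct points $x,y$ lie together in $|A\cap(A+x-y)|\le|C|$ translates.
Both sets in Lemma~\ref{lem:side} have at least two points, so
\[
|C-A|\le2|C|.
\]
Let $J=\Stab(C-A)$.
Kneser's theorem \cite[Theorem~5.5]{TVbook} gives $|C-A|\ge|C+J|+|A+J|-|J|$.
Consequently,
\[
|A+J|-|J|\le|C|\le|A|-2.
\]
If the points of $A$ lay in distinct cosets of $J$, the left side would be $(|A|-1)|J|$, which is too large.
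Lemma~\ref{lem:subgroup} therefore gives $A+J=G$, and so $C-A=C-A+J=G$.
This means that every translate of $A$ meets $C$.

By Proposition~\ref{prop:dense}, $B$ is a $2$-proper box with $3|B|\le|G|$.
Three pairwise intersecting translates of $B$ contain fewer than $3|B|$ points in all.
By Lemma~\ref{lem:box}(2), $B$ is $3$-proper.
\end{proof}

\section{Frames with threshold bounded away from one}\label{sec:inverse}
We now allow an arbitrary quota below one.

\begin{theorem}\label{th:inverse}
There is an absolute constant $C_0$ such that the following hold in every finite abelian group.
\begin{enumerate}
\item Let $K\ge1$ and $E=\exp(C_0\log^{19}(3K))$.
If $q(A)\le K/(K+1)$, then there are a set $T$ and a rank-one coset progression $Q$ such that
\[
A\subseteq T+Q,\qquad |T|\le E,\qquad |T|\,|Q|\le E|A|.
\]
\item If $T$ is nonempty and $Q$ is a rank-one coset progression, then $q(T+Q)\le 2|T|/(2|T|+1)$.
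\end{enumerate}
\end{theorem}

The two parts characterize bounded thresholds up to enlargement by a constant factor.
A sequence of sets $A_j$ has supersets of size $O(|A_j|)$ with thresholds bounded away from one if and only if each $A_j$ is covered by $O(1)$ translates of a rank-one coset progression of size $O(|A_j|)$.
The enlargement cannot be omitted, since the set in Example~\ref{ex:grid} fills more than half of $[0,k]$.

The proof first places $A$ in a progression of bounded rank and then removes all dimensions but one.
A \emph{symmetric coset progression} of rank $d$ is specified by a subgroup $H$, steps $e_1,\dots,e_d\in G$, and real side lengths $L_1\ge\dots\ge L_d>0$.
Its dilates are
\[
U_\rho=\Bigl\{h+\sum_{i=1}^d x_ie_i\Bigm| h\in H,\ x_i\in\Z,\ |x_i|\le\rho L_i\Bigr\},\qquad U=U_1.
\]
It is \emph{$\theta$-proper} if every element of $U_\theta$ has only one such representation, and \emph{proper} if it is $1$-proper.
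If $U$ is proper, then $|U_2|\le3^d|U|$.

\begin{prop}\label{prop:freiman}
Suppose $\kappa(A)\le K$, and put $\Lambda=\log(3K)$.
Then $A\subseteq T+U$, where $|T|\le\exp(O(\Lambda^7))$ and $U$ is an $8|T|^2$-proper symmetric coset progression of rank $O(\Lambda^6)$ and size at most $\exp(O(\Lambda^{13}))|A|$.
\end{prop}

The next proposition is the main step.
If $U$ has two long sides, Lemma~\ref{lem:center} forces convex polygons associated with $A$ to have long edges in many directions, and the polygons are too small to hold them all.

\begin{prop}\label{prop:thin}
Suppose $\kappa(A)\le K$ and $A\subseteq T+U$, where $|T|=\tau$ and $U$ is an $8\tau^2$-proper symmetric coset progression of rank at least two.
Put $\delta=|A|/(\tau|U_2|)$.
Then $L_2\le\lceil5\tau^3K/\delta\rceil^2$.
\end{prop}

Both propositions are proved in Appendix~\ref{app:inverse}.

\begin{proof}[Proof of Theorem~\ref{th:inverse}]
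For the first part, Proposition~\ref{prop:quota} gives $\kappa(A)\le K$.
Take $A\subseteq T_0+U$ from Proposition~\ref{prop:freiman}, and let $d$ be the rank of $U$.
If $d\le1$, we are done.
Otherwise Proposition~\ref{prop:thin} applies with $1/\delta\le\exp(O(\Lambda^{13}))$, and gives $L_2\le\exp(O(\Lambda^{13}))$.
Put $Q=H+\{xe_1\mid x\in\Z,\ |x|\le L_1\}$.
Then $U$ is a union of at most
\[
(2L_2+1)^{d-1}\le\exp(O(\Lambda^{19}))
\]
translates of $Q$.
Since $|Q|\le|U|$, both bounds follow.

For the second part, $Q^\circ$ is an arithmetic progression, so $\kappa(Q)\le2$.
Consider a cover of $T+Q$ by its translates, and split each member into translates of $Q$.
For each $x\in T$, at most two of these pieces suffice to cover $x+Q$.
Keeping the members from which these pieces came gives a subcover of size at most $2|T|$.
\end{proof}

\section{Consequences for aggregation procedures}\label{sec:proc}
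We return to the two procedures considered in \cite[Section~5]{NO}.

\subsection{Forward chaining with a quota}
Fix $q$ with $q(A)\le q<1$.
Let $V$ be the union of the sets $A+w$ for which $P_w$ has more than $qn$ supporters, and output the judgments true under $V$.
This is the forward-chaining procedure of \cite{NO} with a different quota, and it takes $O(|G||A|)$ steps from the vote counts.
The judgments with more than $qn$ supporters are consistent, and $V$ is the least valuation satisfying the positive ones.
It therefore satisfies the negative ones too.
Thus an anonymous and efficient rule attains the threshold.

\subsection{The sequential majority procedure}
This procedure takes the issues in a fixed order.
An issue whose answer follows from earlier decisions is decided accordingly, and every other issue is decided by majority.
We take $n$ odd to exclude ties.

\begin{cor}
The sequential majority procedure on $\Gamma_A$ satisfies Unanimity for every order and every odd $n$ if and only if $A^\circ$ is an arithmetic progression or $G^\circ\setminus A^\circ$ is a $3$-proper box.
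Otherwise it fails for some order already when $n=3$.
Under \eqref{eq:NO}, the condition says that $A=\{0,d,\dots,k\}$ for a divisor $d$ of $k$.
\end{cor}
\begin{proof}
By Theorem~\ref{th:exact} and Example~\ref{ex:arc}, it suffices to show that the property is equivalent to $\kappa(A)\le2$.
This is the criterion of \cite{NPP}; we include the argument.

Suppose $\kappa(A)\le2$ and a unanimous judgment $\Phi$ is overruled.
Then $\Phi$ is inconsistent with the judgments adopted by majority, since all other decisions follow from those.
By Proposition~\ref{prop:quota}, it is inconsistent with at most two of them.
Two majorities share an individual, who also accepts $\Phi$, a contradiction.

If $\kappa(A)\ge3$, take a minimally inconsistent set $\{\Phi_1,\dots,\Phi_h\}$ with $h\ge4$.
For $i=1,2,3$, let individual $i$ accept all its members except $\Phi_i$.
If the issues of $\Phi_1,\dots,\Phi_{h-1}$ come first, these judgments are all adopted, and the unanimous judgment $\Phi_h$ is rejected.
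\end{proof}

\section{Concluding Remarks}
Frames that satisfy the same Arrow-type impossibility theorem can differ widely in the majorities they allow a group to follow.
For the agendas $\Gamma_A$, we have described the difference exactly at the quota $2/3$, and up to enlargement by a constant factor at every fixed quota.

Two questions remain.
We do not know whether $E$ in Theorem~\ref{th:inverse} can be taken polynomial in $K$, and we have not optimized the exponent $19$.
Also, that theorem places no restriction on sets that fill a constant fraction of the group.
Theorem~\ref{th:exact} settles those sets at the quota $2/3$, and the case $3/4$ is open to the same kind of question.

\appendix

\section{Additional background and related work}\label{app:related}
\paragraph{Quotas and unanimity.}
The counting argument in Proposition~\ref{prop:quota} belongs to a line of work that includes Nakamura \cite{Nakamura} and Greenberg \cite{Greenberg}.
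Dietrich and List \cite{DL} and Nehring and Puppe \cite{NP} developed it for logically related issues.
Nehring, Pivato and Puppe \cite{NPP} characterized the agendas on which sequential majority voting can overrule a consensus.
These results take the minimally inconsistent sets as given.
Nagai and Ono \cite{NO} connected those sets with covers by translates, and their construction yields $\kappa(A)\ge2$ under \eqref{eq:NO}.
They do not study the largest size of a minimal cover.

\paragraph{Covers and additive structure.}
Bollob\'as, Janson and Riordan \cite{BJR} study how few translates of a set cover a group, and Alon, Kravitz and Larson \cite{AKL} study which sets can index a minimal cover of a group.
Our parameter concerns minimal covers of the set itself.
Freiman's theorem in abelian groups \cite{GR,Sanders} yields progressions of bounded rank from small doubling.
We use this theory in Proposition~\ref{prop:freiman}, together with a variant of Ruzsa's covering argument \cite[Lemma~2.14]{TVbook}.
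Small doubling alone cannot give rank one.
The comparison of edge directions in Proposition~\ref{prop:thin} is in the spirit of Jarn\'ik's work on convex lattice polygons \cite{Jarnik}.

\section{Proofs omitted from Section~\ref{sec:exact}}\label{app:exact}
We begin with a consequence of Lemma~\ref{lem:center}.

\begin{lemma}\label{lem:median}
Suppose $\kappa(A)\le2$, and let $A_1,A_2,A_3$ be translates of $A$ with a common point.
There is a translate $A_0$ each of whose points belongs to at least two of $A_1,A_2,A_3$.
\end{lemma}
\begin{proof}
Let $x$ be the common point, and write $A_i=A+x-y_i$ with $y_i\in A$.
Take $c$ from Lemma~\ref{lem:center}.
For each $a\in A$, at least two indices satisfy $a+y_i-c\in A$, that is, $a+x-c\in A_i$.
Put $A_0=A+x-c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:side}]
Let $A_1=A$ and $A_2=A+s$, let $A_3$ meet $A_1\cap A_2$, and take $A_0$ from Lemma~\ref{lem:median}.
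Then $A_0\subseteq A_1\cup A_2$.
Since $A_1\ne A_2$, we may assume by symmetry that $A_0\ne A_1$.
Tightness gives $A_2\setminus A_1\subseteq A_0$.
These points lie in at least two of the three translates, so they lie in $A_3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subgroup}]
Replacing $J$ by $\Stab(A+J)$ does not change $A+J$, so assume $J=\Stab(A+J)$.
Suppose $J\ne G$.
Choose $s\in J\setminus\{0\}$ maximizing $|A\cap(A+s)|$.
If $A+u\subseteq A\cup(A+s)$, then $A+J+u\subseteq A+J$, so $u\in J$.
The choice of $s$ now shows that $s$ is tight.

The sets $A\cap(A+s)$ and $A\setminus(A+s)$ are nonempty, and their union $A$ meets at least two cosets of $J$.
We can therefore choose $x$ in the first set and $y$ in the second with $y-x\notin J$.
Since $J=\Stab(A+J)$, some $a\in A$ satisfies $a+y-x\notin A+J$.
The translate $A+x-a$ contains $x$ and misses $y+J$.

The coset $y+J$ meets $A\setminus(A+s)$.
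It also meets $(A+s)\setminus A$, because it contains equally many points of $A$ and of $A+s$.
This contradicts Lemma~\ref{lem:side}.
\end{proof}

The proof of Proposition~\ref{prop:dense} uses the following lemma once for each side of the box.

\begin{lemma}\label{lem:runs}
Suppose $A$ is reduced, $\kappa(A)\le2$, $s$ is tight, and every translate of $A$ meets $A\cap(A+s)$.
Put $X=B\setminus(B+s)$.
Then $B$ is a disjoint union of $s$-runs of a common length $l$, so that $B=X+[0,l-1]s$, and
\begin{equation}\label{eq:sep}
is\notin2X-2X\qquad\text{for }0<|i|\le2l-1.
\end{equation}
\end{lemma}
\begin{proof}
Put $Y=(B+s)\setminus B$.
By Lemma~\ref{lem:side}, no translate of $B$ meets both $X$ and $Y$.
Equivalently, $Y-X$ is disjoint from $B-B$.
Since $B+s\ne B$, there is an $s$-run in $B$.
Let $l$ be the least length of such a run.
Then $ls\in Y-X$, so $ls\notin B-B$.
Hence $B$ contains no longer run and no complete coset of $\langle s\rangle$.
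It follows that
\[
Y-X=X-X+ls,\qquad B-B=X-X+[1-l,l-1]s.
\]
The disjointness of these sets gives \eqref{eq:sep}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
\emph{Step 1: the first side.}
Take $X$ and $l$ from Lemma~\ref{lem:runs}, and put $I=[0,l-1]s$.
Then $|X|=|A\setminus(A+s)|\ge2$.
For nonzero $u\in B-B$ we have $|A\setminus(A+u)|=|(B+u)\setminus B|<|B|$.
The choice of $s$ gives $|X|<|B|=l|X|$, so $l\ge2$.
By \eqref{eq:sep}, every $u\in X-X$ satisfies
\begin{equation}\label{eq:int}
B\cap(B+u)=(X\cap(X+u))+I,\qquad |B\cap(B+u)|=l\,|X\cap(X+u)|.
\end{equation}

\emph{Step 2: a second tight element.}
Choose $t\ne0$ maximizing $|X\cap(X+t)|$.
Since $|X|\ge2$, we have $t\in X-X$.
Fix $x\in X\cap(X+t)$.
Suppose that distinct translates $B+u$ and $B+u'$ contain $B\cap(B+t)$.
Both contain $x+I$, and both consist of $s$-runs of length $l$.
So $x$ is the first point of a run in each, that is, $x\in(X+u)\cap(X+u')$.
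Thus $u-u'\in X-X$.
By \eqref{eq:int} and the choice of $t$,
\[
|(B+u)\cap(B+u')|\le|B\cap(B+t)|.
\]
These two intersections are therefore equal.
Taking complements shows that $t$ is tight.

Put $X_1=X\cup(X+t)$.
Then $|X_1|>|X|$, because $B+t\ne B$, and $X_1-X_1\subseteq2X-2X$.
By \eqref{eq:sep}, the set $X_1+[l,2l-1]s$ has $l|X_1|>|B|$ elements and is disjoint from $X_1+I=B\cup(B+t)$.
Hence $|A\cap(A+t)|>|B|$, and every translate of $A$ meets $A\cap(A+t)$.

\emph{Step 3: product structure.}
Put $X'=X\setminus(X+t)$.
By \eqref{eq:int}, $B\setminus(B+t)=X'+I$.
Lemma~\ref{lem:runs}, applied to $t$, gives an integer $m$ such that
\[
B=X'+I+[0,m-1]t,\qquad |B|=|X'|\,lm,\qquad jt\notin2X'-2X'\quad(0<|j|\le2m-1).
\]
We have $m\ge2$, because $B$ meets $B+t$.
A point of $X$ does not lie in $B+s$, so its $I$-component in this decomposition is zero.
Comparing cardinalities gives $X=X'+[0,m-1]t$.

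Define $\pi:G\times\Z^2\to G$ by $\pi(g,i,j)=g+is+jt$, and put $R=X'\times[0,l-1]\times[0,m-1]$.
Then $\pi(R)=B$.
Suppose $(g,i,j)\in2R-2R$ lies in the kernel of $\pi$.
Since $g+jt\in2X-2X$, \eqref{eq:sep} gives $i=0$.
Then $jt=-g\in2X'-2X'$, so $j=0$ and $g=0$.
Thus $\pi$ is injective on every translate of $R-R$.

\emph{Step 4: there is no third side.}
Suppose $X'-X'$ contains some $u\ne0$.
Then $X'+u\not\subseteq X'$, because $B+u\ne B$.
Consider
\[
R_1=R+(0,1,1),\qquad R_2=R+(u,0,1),\qquad R_3=R+(u,1,0).
\]
Their intersection is $(X'\cap(X'+u))\times[1,l-1]\times[1,m-1]$, a nonempty subset of $R$.
The intersection of any two is a nonempty product with a factor $X'+u$, $[1,l]$ or $[1,m]$, so it is not contained in $R$.
The four sets $R,R_1,R_2,R_3$ have a common point, and hence lie in a translate of $R-R$, where $\pi$ is injective.
The complements of $\pi(R_1),\pi(R_2),\pi(R_3)$ therefore form a minimal cover of size three, a contradiction.

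So $|X'|=1$, and $B$ is a $2$-proper box by Step~3.
Finally, \eqref{eq:sep} shows that $(X-X)+[0,2l-1]s$ has $2l|X-X|=2l(2m-1)$ elements.
As $m\ge2$, this gives $|G|\ge3lm=3|B|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
Fix a presentation of $B$ with the assumed properness.
Put $R=[0,l-1]\times[0,m-1]$, $\Delta=R-R$ and $\pi(i,j)=is+jt$.
By $2$-properness, $\pi$ is injective on $\Delta$.
The presentation is $3$-proper exactly when $\Delta+\Delta+\Delta$ meets the kernel of $\pi$ only in $0$.

(1) By taking complements, a cover corresponds to translates $B_i=\pi(R)+x_i$ with $\bigcap_iB_i\subseteq B$.
We need at most two of them with the same property.
Two disjoint ones suffice, so assume that they intersect pairwise.
Write $x_i-x_1=\pi(z_i)$ and $x_i-x_j=\pi(v_{ij})$ with $z_i,v_{ij}\in\Delta$.
By $3$-properness, $z_i-z_j=v_{ij}$.
The rectangles $R+z_i$ therefore intersect pairwise, and so have a common point.
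Hence the $B_i$ have a common point $y$, and $y\in B$.

Each of $B$ and the $B_i$ is the image, under $v\mapsto y+\pi(v)$, of a translate of $R$ containing the origin.
These translates lie in $\Delta$, where the map is injective.
It thus suffices to treat an inclusion $\varnothing\ne\bigcap_i(R+u_i)\subseteq R$ in $\Z^2$.
The first coordinates of the $u_i$ cannot all be positive or all be negative, and the same holds for the second coordinates.
So, of any two adjacent closed quadrants, at least one contains some $u_i$.
It follows that two opposite closed quadrants contain points $u_i$ and $u_j$, possibly equal.
Then $(R+u_i)\cap(R+u_j)\subseteq R$.

(2) Suppose $\pi(v_1+v_2+v_3)=0$ with $v_i\in\Delta$.
Choose $x_1,x_2,x_3$ with $x_{i+1}-x_i=\pi(v_i)$, reading the indices $1,2,3$ cyclically.
The translates $B_i=\pi(R)+x_i$ intersect pairwise, so by hypothesis their complements have a common point.
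By Lemma~\ref{lem:median}, some translate $\pi(R)+x_0$ contains all three sets $B_i\cap B_{i+1}$.
In particular, $x_i-x_0=\pi(z_i)$ for a unique $z_i\in\Delta$.
Write a point of $B_i\cap B_{i+1}$ as
\[
x_0+\pi(b)=x_i+\pi(b')=x_{i+1}+\pi(b'')\qquad(b,b',b''\in R).
\]
Injectivity on $\Delta$ gives $z_i=b-b'$, $z_{i+1}=b-b''$ and $v_i=b'-b''$.
Thus $v_i=z_{i+1}-z_i$ for each $i$, and $v_1+v_2+v_3=0$.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:inverse}}\label{app:inverse}
We use four published results.
In them, $X\subseteq G$ is nonempty, $M\ge2$, and all implied constants are absolute.
\begin{description}
\item[Balog--Szemer\'edi--Gowers] \cite[Section~2.5]{TVbook}.
If $\sum_u|X\cap(X+u)|^2\ge|X|^3/M$, then some $X'\subseteq X$ satisfies $|X'|\ge M^{-O(1)}|X|$ and $|X'+X'|\le M^{O(1)}|X'|$.

\item[Pl\"unnecke--Ruzsa] \cite[Section~6.5]{TVbook}.
If $|X+X|\le M|X|$, then $|X+2X-2X|\le M^5|X|$.

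\item[Sanders] \cite[Theorem~1.1]{Sanders}.
If $|X+X|\le M|X|$, then $2X-2X$ contains a proper symmetric coset progression of rank $O(\log^6(2M))$ and size at least $\exp(-O(\log^7(2M)))|X|$.

\item[Tao--Vu] \cite[Corollary~1.18]{TVjohn}.
For $\theta\ge1$, a symmetric coset progression of rank $d$ is contained in a $\theta$-proper one of rank at most $d$, whose size is larger by a factor of at most $\theta^dO(d)^{3d^2/2}$.
\end{description}
We also use an averaging fact for nonempty $X,Y\subseteq G$:
\begin{equation}\label{eq:avg}
\text{some translate of $Y$ contains at least }\frac{|X||Y|}{|X-Y|}\text{ points of $X$.}
\end{equation}
Indeed, the numbers $|X\cap(Y+u)|$ for $u\in X-Y$ sum to $|X||Y|$.

\begin{proof}[Proof of Proposition~\ref{prop:freiman}]
Apply Lemma~\ref{lem:center} to all points of $A$.
It gives $|A|$ values of $u$ with $|A\cap(A+u)|\ge|A|/K$.
Hence $\sum_u|A\cap(A+u)|^2\ge|A|^3/K^2$.
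By the Balog--Szemer\'edi--Gowers theorem, there is $A'\subseteq A$ with $|A'|\ge e^{-O(\Lambda)}|A|$ and $|A'+A'|\le e^{O(\Lambda)}|A'|$.

Sanders's theorem gives a proper symmetric coset progression $W\subseteq2A'-2A'$ of rank $d=O(\Lambda^6)$ with $|W|\ge e^{-O(\Lambda^7)}|A|$.
By the Pl\"unnecke--Ruzsa inequality,
\[
|W|\le|A'-W|\le e^{O(\Lambda)}|A'|.
\]
By \eqref{eq:avg}, some translate of $W$ contains a set $Y\subseteq A$ with $|Y|\ge e^{-O(\Lambda^7)}|A|$.

A second use of Lemma~\ref{lem:center} passes from $Y$ to all of $A$.
There is $c$ such that each set $a+Y-c$, for $a\in A$, contains at least $|Y|/K$ points of $A$.
Choose a maximal $T\subseteq A$ for which the sets $a+Y-c$, $a\in T$, are pairwise disjoint.
Then $|T|\le K|A|/|Y|\le e^{O(\Lambda^7)}$.
By maximality,
\[
A\subseteq T+Y-Y\subseteq T+W_2.
\]
Apply the theorem of Tao and Vu to $W_2$ with $\theta=8|T|^2$.
The resulting progression $U$ has size at most $\theta^dO(d)^{3d^2/2}3^d|W|\le e^{O(\Lambda^{13})}|A|$.
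\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:thin}]
\emph{Step 1: clusters.}
For $\rho\ge2$, let $\mathcal G_\rho$ be the graph on $A$ that joins distinct points whose difference lies in $U_\rho$.
The sets $A\cap(x+U)$, for $x\in T$, are cliques that cover $A$.
So $\mathcal G_\rho$ has at most $\tau$ components.
The number of components is nonincreasing in $\rho$.
Hence there is an integer $\rho\in[2,\tau+1]$ for which $\mathcal G_\rho$ and $\mathcal G_{\rho+1}$ have the same components.
Call these components \emph{clusters}.
A shortest path uses at most two vertices of each clique, and $\rho\le2\tau$.
Thus two points of one cluster differ by an element of $U_{4\tau^2}$.

\emph{Step 2: polygons.}
By properness, we may define $\xi:U_{8\tau^2}\to\Z^2$ by $\xi(h+\sum_i x_ie_i)=(x_1,x_2)$.
Then $\xi(u+v)=\xi(u)+\xi(v)$ for $u,v\in U_{4\tau^2}$.
Choose a base point $z$ in each cluster $Z$, and give $a\in Z$ the position $\xi(a-z)$.
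The positions of $a,b\in Z$ differ by $\xi(a-b)$.
Let $\Pi_Z\subseteq\mathbb R^2$ be the convex hull of the positions of the points of $Z$; it may be degenerate.
The \emph{height} of a convex set is the length of its projection to the second coordinate.
Each $\Pi_Z$ has height at most $4\tau^2L_2$.

\emph{Step 3: a long edge in each of many directions.}
Put $D=\lceil5\tau^3K/\delta\rceil$.
For $i\in[1,D]$, let $\varphi_i(x_1,x_2)=Dx_1-ix_2$.
We claim that, in some polygon, the face on which $\varphi_i$ is maximal has height at least $\delta L_2/K-D$.

Let
\[
I=H+\{j(ie_1+De_2)\mid j\in\Z,\ 0\le j\le L_2/D\}.
\]
Since $i\le D$ and $L_2\le L_1$, we have $I\subseteq I-I\subseteq U$.
Moreover, $|I|\ge|H|L_2/D$, and $\varphi_i\circ\xi$ vanishes on $I-I$.
As $A-I\subseteq T+U_2$, \eqref{eq:avg} gives a translate of $I$ containing at least $\delta|I|$ points of $A$.
Apply Lemma~\ref{lem:center} to those points.
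We obtain $g\in G$ such that the sets $S(a)=A\cap(a+g+I)$ satisfy
\[
|S(a)|\ge\delta|I|/K>0\qquad\text{for every }a\in A.
\]
For $a'\in S(a)$ and $b'\in S(b)$, we have
\begin{equation}\label{eq:shift}
a'-b'\in a-b+(I-I).
\end{equation}
If $a$ and $b$ are equal or adjacent in $\mathcal G_\rho$, then $a'$ and $b'$ are equal or adjacent in $\mathcal G_{\rho+1}$.
Thus, for each cluster $Z$, all the sets $S(a)$ with $a\in Z$ lie in a single cluster $Z'$.

Choose $Z$ so that the width $\max_{\Pi_Z}\varphi_i-\min_{\Pi_Z}\varphi_i$ is as large as possible.
Let $a,b\in Z$ have positions attaining the maximum and the minimum, respectively, and fix $b'\in S(b)$.
By \eqref{eq:shift}, every $a'\in S(a)$ satisfies
\[
\varphi_i(\xi(a'-b'))=\varphi_i(\xi(a-b)).
\]
The right side is the width of $\Pi_Z$, which is at least that of $\Pi_{Z'}$.
So the position of every $a'\in S(a)$ maximizes $\varphi_i$ on $\Pi_{Z'}$.

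The set $S(a)$ meets at least $\delta L_2/(KD)$ cosets of $H$ inside $a+g+I$.
Points in different cosets have positions whose second coordinates differ by at least $D$.
The face therefore has height at least $D(\delta L_2/(KD)-1)$, as claimed.

\emph{Step 4: adding the heights.}
Since $D>0$, a point maximizing $\varphi_i$ on a polygon is the rightmost point of that polygon on its horizontal line.
Faces of one polygon that belong to different values of $i$ lie on nonparallel lines, so they share at most one point.
Their projections to the second coordinate therefore share at most one point, and their heights sum to at most the height of the polygon.
Summing over the at most $\tau$ polygons gives
\[
D\left(\frac{\delta L_2}{K}-D\right)\le4\tau^3L_2.
\]
Since $D\delta/K\ge5\tau^3$, we conclude that $L_2\le\tau^3L_2\le D^2$.
\end{proof}

\end{document}
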